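# On the Complexity of Combinatorial Voter Control in Elections with Random Votes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In combinatorial voter control, adding or deleting a voter also adds or deletes a bundle of associated voters. The known hardness proofs choose every vote adversarially. We show that hardness survives when only the bundles are adversarial and the votes are independent and random.

Consider Plurality with two candidates, $N$ voters, and bundles of size at most $b$, where the preferred candidate trails by an expected fraction $\beta\le 1/2$ of the votes. We give a polynomial-time algorithm that, with high probability, approximates the number of bundles to delete within a factor $O(\min\{1/\beta,\sqrt b\}\log^2N)$. When $b$ and $1/\beta$ are fixed powers of $N$ (with $\beta=0$ allowed), the exponent is optimal unless $\mathsf{NP}\subseteq\mathsf{BPP}$. This holds even for symmetric bundles, and even if the algorithm need only succeed in a constant fraction of the lost elections.

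Under the same assumption and impartial culture, all four control variants are hard on almost all profiles that call for an action. This holds for a fixed number of candidates and every generalized scoring rule that gives each candidate a non-vanishing chance of winning alone.

Finally, suppose that one-way functions secure against circuits exist. For $\beta=N^{-\gamma}$ with $0<\gamma<1/2$, the two-candidate lower bound then holds on one explicit sequence of networks, so that the votes are the only input. For $\beta=0$, such a sequence excludes an additive error of $N^{1/2-\varepsilon}$.

## 1 Introduction

Bartholdi, Tovey, and Trick [1] proposed computational hardness as a defence against an agent who tries to decide an election by adding or deleting voters. The Plurality rule offers no such defence when voters are handled one at a time. Bulteau et al. [3] found that this changes when every chosen voter brings along a *bundle* of others, such as her neighbors in a social network. Kellerhals et al. [10] showed that two candidates and symmetric bundles suffice for hardness, whether the agent adds or deletes voters, and whether she wants a candidate to win or to lose.

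These reductions prescribe both the network and every vote. A defence that works only for specially arranged votes is of little use, and this is the standard objection to the whole approach [15]. We therefore keep the network arbitrary, draw the votes at random, and ask how much hardness remains.

For making one of two candidates win by deleting voters, we determine the exponent of the best achievable approximation ratio, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$. The ratio is the inverse of the expected margin or the square root of the bundle size, whichever is smaller. Thus close races are the hardest to control economically. For uniformly random votes, hardness extends to all four control variants and to the common voting rules. Under a standard cryptographic assumption, two-candidate control stays hard even for an agent who has unlimited time to study the network before seeing the votes.

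The networks in our lower bounds are constructed for the purpose. Their bundles have size up to $N^\delta$, where $\delta>0$ may be arbitrarily small. We make no hardness claim for random networks or for bundles of constant size. Table 1 lists the results and their assumptions.

**Related Work.** Much of the typical-case analysis of elections shows that attacks are easy. Conitzer and Sandholm [6], Procaccia and Rosenschein [13], and Mossel and Rácz [11] obtained results of this kind for manipulation; Rothe and Schend [15] survey the area. Xia [17] studied generalized scoring rules [18] with a fixed number of candidates and i.i.d. votes. He showed that the number of single-voter operations needed is typically $0$, $\Theta(\sqrt N)$, $\Theta(N)$, or infinite. Xia and Zheng [19] proved semi-random hardness of winner determination. Their results use a growing number of candidates and vote distributions chosen by an adversary.

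Outside voting, the closest work is by Gamarnik, Goldberg, and Weber [8]. They showed that maximum-weight independent set remains hard to approximate on worst-case graphs with i.i.d. weights, by comparing weight with cardinality. We make the same comparison, after showing that bundles and random votes can simulate such weights.

Worst-case results are known for control by disjoint voter groups [7], for control through social influence [16], and for approximating the standard control problems [2]. Kellerhals et al. [10] proved that combinatorial constructive control by adding voters is inapproximable in the worst case. They left approximability open for constructive deletion and destructive addition. Corollary 1 gives strong lower bounds for both.

**Paper Outline.** Section 2 fixes notation, and Section 3 states the problem and the main theorem. Section 4 presents the algorithm. Sections 5 to 7 prove lower bounds for (1) small expected margins, (2) impartial culture, and (3) a fixed network. Section 8 lists open questions. Two routine estimates are proved in the appendix.

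## 2 Preliminaries

We follow the notation of [3, 10] and write $[t]=\{1,\dots,t\}$ and $x^+=\max\{x,0\}$.

**Elections.** An election has a set $C$ of $m$ candidates and a set $V$ of voters, each of whom ranks the candidates. Under Plurality, all candidates with the most first places win. If $C=\{p,g\}$, then the *margin* $\sigma(X)$ of a voter set $X$ is its number of $p$-voters minus its number of $g$-voters. So $p$ wins among $X$ exactly if $\sigma(X)\ge0$. As in [10], this includes $X=\emptyset$.

**Bundling Functions.** A *bundling function*, or *network*, on a voter set $X$ assigns to each $x\in X$ a bundle $\kappa(x)\subseteq X$ containing $x$. We put $\kappa(S)=\bigcup_{x\in S}\kappa(x)$ and let $b$ be the largest bundle size. The function is *symmetric* if the bundles are the closed neighborhoods of an undirected graph.

**Random Votes.** Votes are drawn independently after the network has been fixed. Under *impartial culture*, each vote is a uniformly random ranking. Under the *$\beta$-biased culture*, where $C=\{p,g\}$ and $0\le\beta\le1/2$, each voter is a $p$-voter with probability $(1-\beta)/2$. For a fixed nonempty set $X$, Hoeffding's inequality gives

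$$\Pr\big[\pm(\sigma(X)+\beta|X|)\ge t\big]\le e^{-t^2/(2|X|)}.\tag{1}$$

We let $N$ be the total number of voters. *With high probability* (whp) means with probability $1-o(1)$ as $N\to\infty$, uniformly over the networks under consideration.

**Generalized Scoring Rules.** Fix $m\ge2$. The *histogram* of a voter set is the vector in $\mathbb Z^{m!}$ that counts how often each ranking occurs. A *generalized scoring rule* [18] is given by finitely many nonzero linear forms with integer coefficients. The set of winners depends only on the signs of these forms at the histogram.

We call the rule *fair* if, under impartial culture, each candidate is the unique winner with probability bounded away from zero for large $N$. Examples are the non-constant positional scoring rules, STV, Condorcet, Copeland, maximin, and ranked pairs. Without bundles, voter control for such a rule takes polynomial time, since one can enumerate all histograms.

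## 3 Central Problem

We study the minimization versions of the four problems of [10].

> **Min-C-Cons-Add** (resp. **Min-C-Cons-Del**)
>
> **Input:** An election $(C,V)$, a candidate $p\in C$, and a bundling function $\kappa$ on a set $W$ of unregistered voters (resp. on $V$).
>
> **Task:** Find a smallest set $S\subseteq W$ (resp. $S\subseteq V$) such that $p$ wins among $V\cup\kappa(S)$ (resp. $V\setminus\kappa(S)$).

In **Min-C-Des-Add** and **Min-C-Des-Del**, the goal is that $p$ does not win. Any set that reaches the goal is a *solution*, and OPT is the smallest size of a solution.

An election is *nontrivial* if the goal is not met initially. An algorithm *achieves ratio $\mu$* on an election if the election is nontrivial and the algorithm returns a solution of size at most $\mu\cdot\mathrm{OPT}$. Achieving an additive error is defined in the same way. In all our settings, elections are nontrivial with probability bounded away from zero. Hence a success probability of $o(1)$ means failure on almost all nontrivial elections.

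**Our Contributions.** The main theorem locates the approximation threshold. We use the convention $N^{-\infty}=0$.

**Theorem 1.** *Consider Min-C-Cons-Del for Plurality with two candidates under the $\beta$-biased culture.*

*(i) There is a deterministic polynomial-time algorithm that, for every bundling function and every $\beta\in[0,1/2]$, whp returns a solution of size*
$$O\big(\min\{1/\beta,\sqrt b\}\log^2N\big)\cdot\mathrm{OPT}.$$

*(ii) Let $\gamma>0$ be rational or $\infty$, let $\delta\in(0,1]$ be rational, and let $\varepsilon>0$. Put $\beta=N^{-\gamma}$ and $\rho=\min\{\gamma,\delta/2\}$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, for every randomized polynomial-time algorithm there is an infinite sequence of symmetric networks with $b\le N^\delta$ on which it achieves ratio $N^{\rho-\varepsilon}$ with probability $o(1)$.*

For the parameters of (ii), the ratio in (i) is $O(N^\rho\log^2N)$.

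**Table 1.** Results for random votes. All lower bounds hold for symmetric networks with $b\le N^\delta$ and for almost all nontrivial elections. Here $\rho=\min\{\gamma,\delta/2\}$, GSR means generalized scoring rule with fixed $m$, and OWF means one-way functions secure against polynomial-size circuits.

| Rule and variant | Votes | Network | Result | Assumption | Ref. |
|---|---|---|---|---|---|
| Plurality, $m=2$, Cons-Del | $0\le\beta\le\frac12$ | any | ratio $O(\min\{1/\beta,\sqrt b\}\log^2N)$ | none | Thm 1 |
| Plurality, $m=2$, Cons-Del | $\beta=N^{-\gamma}$ | worst case | no ratio $N^{\rho-\varepsilon}$ | $\mathsf{NP}\not\subseteq\mathsf{BPP}$ | Thm 1 |
| fair GSR, both Del variants | impartial | worst case | no ratio $N^{\delta/2-\varepsilon}$ | $\mathsf{NP}\not\subseteq\mathsf{BPP}$ | Thm 2 |
| fair GSR, both Add variants | impartial | worst case | no ratio at all | $\mathsf{NP}\not\subseteq\mathsf{BPP}$ | Thm 2 |
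| Plurality, $m=2$, Cons-Del | $\beta=N^{-\gamma}$, $\gamma<\frac12$ | fixed | no ratio $N^{\rho-\varepsilon}$ | OWF | Thm 3 |
| Plurality, $m=2$, Cons-Del | impartial | fixed | no additive error $N^{1/2-\varepsilon}$ | OWF | Thm 3 |

Our reductions produce instances without votes. We use them as follows.

**Observation 1.** *Suppose that an NP-hard promise problem is mapped in polynomial time to instances without votes. Draw the votes and run a randomized polynomial-time algorithm. Let $E$ be an event that can be checked in polynomial time and has probability $o(1)$ for no-instances. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the event $E$ also has probability $o(1)$ along an infinite sequence of yes-instances.*

Indeed, otherwise $E$ has at least constant probability for all large yes-instances, and repeated sampling decides the promise problem. All our vote probabilities are rational, so votes can be sampled with exponentially small error.

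## 4 Controlling Voters with Arbitrary Bundles

The difficulty in using random votes is that a bundle chosen for its votes is no longer random. Our algorithm does most of its work before reading any vote. It then chooses bundles by reading one vote per bundle. It relies on the classical fact that every member of a minimal cover covers some element alone [5].

1. Put $R_0=V$. While $R_{j-1}\ne\emptyset$, choose $x_j\in V$ maximizing $|\kappa(x_j)\cap R_{j-1}|$ and put $R_j=R_{j-1}\setminus\kappa(x_j)$.
2. For each $j\ge0$, compute an inclusion-minimal set $D_j\subseteq V$ with $R_j\subseteq\kappa(D_j)$, and order it arbitrarily. For each $x\in D_j$, fix a *private voter* in $R_j\cap\kappa(x)$ who lies in no other bundle of $D_j$.
3. For $0\le M\le|D_j|$, let $S_{j,M}$ consist of $x_1,\dots,x_j$ and those of the first $M$ members of $D_j$ whose private voter is a $g$-voter.
4. Return a smallest solution among all sets $S_{j,M}$ and $\{x_1,\dots,x_j\}\cup D_j$.

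Steps 1 and 2 ignore the votes, and the algorithm need not know $\beta$. The sets $\{x_1,\dots,x_j\}\cup D_j$ delete everybody, so a solution is always returned. Let ALG be its size.

**Lemma 1.** *Whp, for all $j$,*
$$\mathrm{ALG}\le j+O\big(\beta|R_j|+\sqrt{|R_j|\log N}+\log N\big).$$

*Proof.* Fix $j$, put $r=|R_j|$, and let $M=\lceil 8\beta r+16\sqrt{r\ln N}+64\ln N\rceil$. If $|D_j|\le M$, then $\mathrm{ALG}\le j+M$ already.

Otherwise let $\Pi$ be the set of private voters of the first $M$ members of $D_j$, and delete $\kappa(S_{j,M})$. The survivors in $\Pi$ are exactly its $p$-voters. Their expected number is at least $M/4$. By Hoeffding's inequality there are at least $M/8$ of them, except with probability $e^{-M/32}\le N^{-2}$.

Now condition on the votes in $\Pi$. This determines the set $R'\subseteq R_j\setminus\Pi$ of all other survivors and reveals nothing about their votes. By (1), we have $\sigma(R')\ge-\beta r-2\sqrt{r\ln N}\ge-M/8$, except with probability $N^{-2}$. If both bounds hold, then $S_{j,M}$ is a solution. A union bound over the at most $N+1$ values of $j$ finishes the proof. ∎

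Taking $j=0$ shows that, under impartial culture, $O(\sqrt{N\log N})$ bundles suffice whp in *every* network. This is close to the order $\sqrt N$ for single voters [17].

To compare ALG with OPT, we also need that narrow defeats are rare. The proof is in the appendix.

**Lemma 2.** *Let $\lambda=\beta N+\sqrt N$. Then $\Pr[0<-\sigma(V)<\lambda/\ln N]=o(1)$, uniformly for $\beta\in[0,1/2]$.*

*Proof of Theorem 1(i).* If $\mathrm{OPT}=0$, then the algorithm returns $S_{0,0}=\emptyset$. For $\mathrm{OPT}\ge1$ we distinguish two cases.

First, let $\beta>b^{-1/2}$. Fix a set $S$ of size $k\ge1$ that leaves more than $r_k=6k\beta^{-2}\ln N$ voters undeleted. By (1), it is a solution with probability at most $N^{-3k}$. There are at most $N^k$ sets of size $k$. So whp no such set is a solution, for any $k$.

For $k=\mathrm{OPT}$, some $k$ bundles therefore cover all but $r_k$ voters. While $|R_{j-1}|>r_k$, the greedy choice gives
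$$|R_j|-r_k\le(1-1/k)(|R_{j-1}|-r_k).$$
Hence $|R_j|\le r_k+1$ for some $j=O(k\log N)$. Lemma 1 yields $\mathrm{ALG}=O(k\beta^{-1}\log N)$.

Second, let $\beta\le b^{-1/2}$. For a fixed $S$ of size $k\ge1$, inequality (1) gives
$$-\sigma(\kappa(S))\le\beta kb+k\sqrt{6b\ln N},$$
except with probability $N^{-3k}$. So whp this holds for all $S$. A solution satisfies $-\sigma(V)\le-\sigma(\kappa(S))$. With Lemma 2 and $\beta b\le\sqrt b$, we obtain
$$\lambda/\ln N=O\big(\sqrt{b\log N}\big)\cdot\mathrm{OPT}.$$
Lemma 1 with $j=0$ gives $\mathrm{ALG}=O(\lambda\sqrt{\log N})=O(\sqrt b\log^2N)\cdot\mathrm{OPT}$. ∎

## 5 Controlling Voters with a Small Expected Margin

All our lower bounds use one gadget. A block of $h^2$ nearly unbiased voters has a margin of order $h$, with a random sign. An agent who can choose among $T$ blocks individually gains about $Th$ votes. An agent who must take all or none of them gains only about $\sqrt T h$.

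We give $T$ blocks to each vertex of a graph, and we permit individual choices only on an independent set. The idea is related to the use of graph products to turn independent sets into induced matchings [4].

**Parameters.** Fix a rational $\rho\in(0,1/2]$, and let $G$ be a graph with $n$ vertices, where $n$ is large. Put
$$N=n^K,\qquad h=N^\rho/n^5,\qquad \Delta=n^2h\ln N.$$
Here $K$ is a constant that is sufficiently large in terms of $\rho$, $\gamma$, and $\varepsilon$. We choose it so that $N^\rho$, $N^{1/2}$, and (for finite $\gamma$) $N^\gamma$ are integer powers of $n$. In particular, $h\ge n^5$, $n^{10}\le N^\varepsilon$, and $\ln N=O(\log n)$.

**The Gadget.** For each $u\in V(G)$ and $t\in[n^4]$, create a *block* $B_{u,t}$ of $h^2$ voters and one further voter, the *selector* $\ell_{u,t}$. We call $B_u=\bigcup_tB_{u,t}$ the *group* of $u$. The bundles are the closed neighborhoods of the graph with the following edges.

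- All block voters of the gadget are pairwise adjacent.
- The selector $\ell_{u,t}$ is adjacent to all of $B_{u,t}$, and to all of $B_v$ for each neighbor $v$ of $u$ in $G$.

The gadget has $n^5$ selectors and $z=n^5(h^2+1)\le N^{2\rho}$ voters. The network $\mathcal N(G,Q)$ consists of $Q$ disjoint copies of the gadget and a set $P$ of $N-Qz$ isolated voters. It is symmetric and has $b\le N^{2\rho}$.

**Observation 2.** *For each set $S$ of voters in one copy, one can compute in polynomial time an independent set $I(S)$ of $G$ such that every vertex $u$ is of one of three kinds:*

- *$u\in I(S)$, and $\kappa(S)\cap B_u$ is a union of blocks;*
- *$u\notin I(S)$, and $B_u\subseteq\kappa(S)$;*
- *$u\notin I(S)$, $B_u\cap\kappa(S)=\emptyset$, and $I(S)\cup\{u\}$ is independent.*

*Proof.* If $S$ contains a block voter, take $I(S)=\emptyset$. Otherwise call $u$ *active* if $S$ contains one of its selectors. Let $I(S)$ consist of the active vertices without an active neighbor. Vertices with an active neighbor are of the second kind, and the remaining vertices outside $I(S)$ are of the third. ∎

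**Random Weights.** Now draw $\beta$-biased votes with $\beta\le N^{-\rho}$. In each copy, define the *weight* of $u$ as
$$w(u)=\sum_{t}\sigma(B_{u,t})^+.$$
The weights are i.i.d. Let $U$ be their mean.

Since $\beta h\le n^{-5}$, the variable $\sigma(B_{u,t})/h$ converges to a standard normal variable. By the tail bound (1), the moments of its positive part converge as well. Thus $\sigma(B_{u,t})^+$ has mean $(1+o(1))h/\sqrt{2\pi}$, variance $\Theta(h^2)$ and at most $h^2$, and third moment $O(h^3)$. In particular,
$$n^4h/3\le U\le n^4h/2\qquad\text{and}\qquad n\Delta=o(U).\tag{2}$$

We call the votes *regular* if, in every copy and for every $u$,

- $|w(u)-U|\le\Delta$,
- $\sigma(B_u)\le\Delta$, and
- $\sigma(B_{u,t})\le0$ for at least one $t$.

The next lemma is proved in the appendix.

**Lemma 3.** *The votes are regular whp.*

A *selection* $\mathbf I$ consists of one independent set of $G$ for each copy. Its weight $w(\mathbf I)$ is the total weight of the chosen vertices.

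**Lemma 4.** *Suppose that the votes are regular.*

*(a) For every selection $\mathbf I$, there is a set $S$ of at most $Qn^5$ selectors with*
$$\sigma(V\setminus\kappa(S))\ge w(\mathbf I)+\sigma(P)-Qh.$$

*(b) From every $S\subseteq V$, one can compute in polynomial time a selection $\mathbf I$ with*
$$\sigma(V\setminus\kappa(S))\le w(\mathbf I)+\sigma(P)+Qh+|S|.$$

*Proof.* The selectors' own votes contribute at most $Qn^5\le Qh$ in absolute value.

(a) In each copy, extend the chosen set to a maximal independent set $I$. This does not decrease its weight. Put $\ell_{u,t}$ into $S$ whenever $u\in I$ and $\sigma(B_{u,t})\le0$. By regularity, every $u\in I$ is active. Hence all groups outside $I$ are deleted. The surviving blocks are the positive blocks of $I$, and their margin is $w(I)$.

(b) In each copy, apply Observation 2 to the part of $S$ in that copy. If there is no vertex of the third kind, then the surviving blocks have margin at most $w(I(S))$, and we choose $I(S)$. Otherwise their margin is at most $w(I(S))+n\Delta$, and we add one vertex of the third kind to $I(S)$. By (2), its weight is at least $U-\Delta\ge n\Delta$. Finally, deleting isolated voters gains at most $|S|$. ∎

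When $\beta$ is well above $N^{-1/2}$, the margin of $P$ is concentrated. We can then use it as a threshold for the weight of a selection.

**Lemma 5.** *Let $\beta=N^{-\gamma}$ with $\rho\le\gamma<1/2$, let $\theta\in[U/2,nU]$, and put $Q=\lfloor\beta N/(\theta+\beta z)\rfloor$. Then $Q\ge n^5$ and $Qz\le N$. Whp the following hold in $\mathcal N(G,Q)$.*

*(a) If some selection has weight at least $Q(\theta+3h)$, then $\mathrm{OPT}\le Qn^5$.*

*(b) From every solution of size at most $Qh$, one can compute in polynomial time a selection of weight at least $Q(\theta-3h)$.*

*Proof.* The bound $Qz\le N$ is immediate. We have $\beta z\le2h$, so $\theta+\beta z\le n^5h\le N^\gamma$ by (2). For large $K$, this gives
$$Q\ge \tfrac12N^{1-2\gamma}\ge n^5\qquad\text{and}\qquad Qh\ge \frac{N^{1-\gamma}}{2n^5}\ge\sqrt N\ln N.$$
By the choice of $Q$, the number $\beta|P|=\beta N-Q\beta z$ lies between $Q\theta$ and $Q\theta+n^5h\le Q(\theta+h)$. By (1), whp $\sigma(P)$ is within $Qh$ of $-\beta|P|$. Then
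$$-Q(\theta+2h)\le\sigma(P)\le-Q(\theta-h).$$
Both statements now follow from Lemmas 3 and 4. ∎

The two budgets in Lemma 5 differ by the factor
$$h/n^5=N^\rho/n^{10}\ge N^{\rho-\varepsilon}.\tag{3}$$

*Proof of Theorem 1(ii) for $\gamma<1/2$.* We reduce from Independent Set. Given $(G,k)$ with $k\in[n]$, apply Lemma 5 with $\rho=\min\{\gamma,\delta/2\}$ and $\theta=(k-\frac12)U$. The rational number $U$ is computable in polynomial time from the binomial distribution, and hence so is the network.

For regular votes, a set of $j$ vertices has weight within $n\Delta$ of $jU$. Moreover, $n\Delta+3h<U/2$. If $G$ has an independent set of size $k$, then whp $\mathrm{OPT}\le Qn^5$. If it has none, then whp no solution has size at most $Qh$.

Apply Observation 1 to the event that the algorithm returns a solution of size at most $Qh$. By (3), achieving ratio $N^{\rho-\varepsilon}$ implies this event whenever $\mathrm{OPT}\le Qn^5$. ∎

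## 6 Controlling Voters under Impartial Culture

Under impartial culture, the initial margin is not concentrated, so there is no sharp threshold. We compensate with a gap in the independence number $\alpha(G)$. Zuckerman [20] proved that, for every $\eta\in(0,1/2)$, it is NP-hard to distinguish $\alpha(G)\ge n^{1-\eta}$ from $\alpha(G)\le n^\eta$. We use $\eta=1/4$.

Fix $m\ge2$, a fair generalized scoring rule, a rational $\delta\in(0,1]$, and $\varepsilon>0$. We use $\mathcal N(G,Q)$ with
$$\rho=\delta/2,\qquad Q=\lfloor N^{1/2-\rho}\sqrt n\rfloor,\qquad H:=Qn^4h=(1-o(1))\sqrt{N/n}.$$
Since $h\le\sqrt N/n^5$, the copies contain only $Qz\le2nHh=o(N)$ voters. In the deleting variants, all voters are registered. In the adding variants, $V=P$, and $W$ consists of the copies.

**Lemma 6.** *Under impartial culture, the following hold whp.*

*(a) If $\alpha(G)\ge n^{3/4}$, then every candidate can be made the unique winner by adding (resp. deleting) at most $N^{(1-\delta)/2+\varepsilon}$ bundles.*

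*(b) If $\alpha(G)\le n^{1/4}$, then the set of winners cannot be changed by adding any number of bundles (resp. deleting at most $N^{1/2-\varepsilon}$ bundles).*

*Proof.* Let $\bar\sigma(X)$ be the histogram of $X$ minus $(|X|/m!)\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Let $\|\cdot\|$ be the maximum norm. By Hoeffding's inequality and a union bound, whp
$$\|\bar\sigma(B_{u,t})\|\le h\ln N,\qquad\|\bar\sigma(B_u)\|\le\Delta,\qquad\|\bar\sigma(V)\|\le\sqrt N\ln N\tag{4}$$
for all blocks and groups.

Call a form $f$ of the rule *balanced* if $f(\mathbf 1)=0$. Its value at the histogram of $X$ is then $f(\bar\sigma(X))$. An unbalanced form has the sign of $f(\mathbf 1)$ whenever $|X|=N-o(N)$ and $\|\bar\sigma(X)\|=o(N)$. All electorates below satisfy these two conditions, so only the balanced forms matter. For each balanced form, $f(\bar\sigma(V))/\sqrt N$ converges to a nondegenerate normal variable.

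We start with (b). By Observation 2 and (4), every set $S$ of voters from the copies satisfies
$$\|\bar\sigma(\kappa(S))\|\le Q\big(n^{1/4}n^4h\ln N+n\Delta+n^5\big)=O(Hn^{1/4}\log N)=o(\sqrt N).$$
Deleted isolated voters contribute at most $N^{1/2-\varepsilon}$ more. So a single bound of order $o(\sqrt N)$ limits the change of each balanced form under all permitted actions. Whp the initial absolute value of each balanced form exceeds this bound, and no sign changes.

For (a), fix a candidate $c$. Whp all balanced forms are nonzero on the initial election, and each unbalanced form $f$ has the sign of $f(\mathbf 1)$. By fairness, some profile has these properties and has $c$ as its unique winner. Fix one such profile, independently of $n$, and let $d$ be its vector $\bar\sigma$. There is at least one balanced form, since otherwise the winners would whp be constant. Hence $d\ne0$. It suffices to give each balanced form $f$ the sign of $f(d)$.

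For a block $B$, the vector $Y=\bar\sigma(B)/h$ converges in distribution to a rotation-invariant Gaussian vector on the hyperplane orthogonal to $\mathbf 1$. Its second moments are bounded. Therefore
$$\mathbb E\big[Y\cdot\mathbb 1\{\langle Y,d\rangle>0\}\big]=a\,d+o(1)$$
for a constant $a>0$.

Let $I$ be an independent set with $|I|\ge n^{3/4}$. For adding, choose in every copy the selectors $\ell_{u,t}$ with $u\in I$ and $\langle\bar\sigma(B_{u,t}),d\rangle>0$. The groups of $I$ then contribute a sum of $Q|I|n^4$ independent vectors. Its mean is $|I|H(ad+o(1))$, and each coordinate has standard deviation $O(h\sqrt{Q|I|n^4})=o(|I|H)$.

All other added voters are selectors or form whole groups. They contribute at most $Q(n\Delta+n^5)=o(H)$ in norm. Since $|I|H\ge(1-o(1))n^{1/4}\sqrt N$, we also have $\|\bar\sigma(V)\|=o(|I|H)$. By Chebyshev's inequality, the final electorate $X$ whp satisfies
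$$\bar\sigma(X)=|I|H\,(ad+o(1)).$$
This vector has norm $O(\sqrt{nN})=o(N)$ and gives the required signs. For deleting, choose the blocks with $\langle\bar\sigma(B_{u,t}),d\rangle<0$ instead, which leads to the same formula. In both cases we use at most $Qn^5\le N^{(1-\delta)/2+\varepsilon}$ bundles. ∎

**Theorem 2.** *Fix $m\ge2$, a fair generalized scoring rule, one of the four variants, a rational $\delta\in(0,1]$, and $\varepsilon>0$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, for every randomized polynomial-time algorithm there is an infinite sequence of voter sets and symmetric networks with $b\le N^\delta$ such that, under impartial culture:*

*(i) Whp there is a solution of size at most $N^{(1-\delta)/2+\varepsilon}$.*

*(ii) The following event has probability $o(1)$: the election is nontrivial, and the algorithm returns a solution of any size (adding variants) or of size at most $N^{1/2-\varepsilon}$ (deleting variants).*

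*Proof.* The event in (ii) can be checked in polynomial time. By Lemma 6(b), it has probability $o(1)$ if $\alpha(G)\le n^{1/4}$. Observation 1 gives a sequence of graphs with $\alpha(G)\ge n^{3/4}$ for which (ii) holds. Lemma 6(a) gives (i). ∎

*Proof of Theorem 1(ii) for $\gamma\ge1/2$.* Here $\rho=\delta/2$ and $\beta^2\le1/N$. The likelihood ratio of the $\beta$-biased culture with respect to impartial culture has second moment $(1+\beta^2)^N\le e$. By the Cauchy–Schwarz inequality, an event of probability $o(1)$ under impartial culture has probability $o(1)$ under the $\beta$-biased culture.

So Lemma 6 holds for two-candidate Plurality with these votes, and the proof of Theorem 2 applies unchanged. It excludes ratio $N^{\delta/2-2\varepsilon}$, and $\varepsilon$ was arbitrary. ∎

A worst-case approximation algorithm would in particular succeed on random votes. Taking $\delta=1$ in Theorem 2 gives the following.

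**Corollary 1.** *Consider Plurality with two candidates and symmetric bundles, and assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Then neither adding variant has a polynomial-time approximation algorithm of any ratio. Neither deleting variant has one of ratio $N^{1/2-\varepsilon}$, for any $\varepsilon>0$.*

The tractable deleting cases with unlimited budget in [10] concern finding *some* solution, by deleting everybody. Corollary 1 concerns finding a small one.

## 7 Controlling Voters in a Fixed Network

So far, an agent who was told a large independent set of $G$ could control almost every election on the network. We now construct networks on which no advice of polynomial size removes the hardness. The random votes themselves will encode the hard instance.

We use universal one-way hash functions, which Naor and Yung [12] introduced and Rompel [14] constructed from arbitrary one-way functions. Hubáček, Naor, and Yogev [9] used them to obtain search problems that are hard on average. We need the following consequence of [12, 14].

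> If one-way functions secure against polynomial-size circuits exist, then there is a polynomial-time computable family $f_a\colon\{0,1\}^{2\nu}\to\{0,1\}^\nu$, with keys $a$ of length polynomial in $\nu$, that has the following property. Given a uniformly random pair $y=(a,x)$, every polynomial-size circuit family finds an $x'\ne x$ with $f_a(x')=f_a(x)$ only with negligible probability.

We call such an $x'$ a *witness* for $y$, and we put $r=|y|$. For each key, at most $2^\nu$ strings are alone in their preimage. So all but a $2^{-\nu}$ fraction of the strings $y$ have a witness.

**The Graph.** Let $\varphi$ be a 3-CNF formula with $q=\mathrm{poly}(r)$ clauses which expresses, using auxiliary variables, that $x'$ is a witness for $y$. We use the textbook reduction to Independent Set, with many copies of the input literals. Put $D=q^2r^6$.

- For each clause, create a triangle labeled with its three literals.
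- For each $i\in[r]$ and $s\in\{0,1\}$, create a class $Z_{i,s}$ of $D$ vertices labeled with the literal "$y_i=s$".
- Join all pairs of vertices with complementary labels.

The resulting graph $G$ has $n=2rD+3q$ vertices. An independent set has at most $\alpha=rD+q$ vertices. One with exactly $\alpha$ vertices contains a full class for each $i$ and a vertex of each triangle. It thus *spells* a string $y$, and its labels yield a witness for $y$. Conversely, every string that has a witness is spelled by such a set.

**The Strings Chosen by the Votes.** Consider $\mathcal N(G,Q)$ with $\beta\le N^{-\rho}$, and put $\Gamma=qrn^2h$. Since $\ln N=O(\log r)$ and $qr\le n$,
$$h+q\Delta=o(\Gamma)\qquad\text{and}\qquad\Gamma=o(U).\tag{5}$$
In copy $j$, let $e^j_{i,s}=w(Z_{i,s})-DU$. Define $y^j\in\{0,1\}^r$ by letting $y^j_i$ be the index $s$ with the larger value $e^j_{i,s}$, where a fair coin breaks ties. By symmetry, $y^j$ is uniform. Put
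$$M_j=\sum_{i\in[r]}\max\{e^j_{i,0},e^j_{i,1}\}\qquad\text{and}\qquad A=\sum_{j\in[Q]}(\alpha U+M_j).$$

**Lemma 7.** *The following hold whp.*

*(a) Some selection has weight at least $A-o(Q\Gamma)$.*

*(b) In every selection of weight at least $A-Q\Gamma/3$, there is a copy $j$ whose independent set has size $\alpha$ and spells $y^j$.*

*Proof.* Assume that the votes are regular. An independent set of size $\alpha$ in copy $j$ that spells $y$ has weight within $q\Delta$ of $\alpha U+\sum_ie^j_{i,y_i}$.

Since $Q$ is polynomial in $\nu$, whp every $y^j$ has a witness. Spelling $y^j$ in each copy proves (a), by (5).

For (b), call copy $j$ *separated* if $|e^j_{i,0}-e^j_{i,1}|\ge\Gamma$ for all $i$. Each of these differences is a sum of $Dn^4$ i.i.d. symmetric variables with variance $\Theta(h^2)$ and third absolute moment $O(h^3)$. Its standard deviation is $\Theta(\sqrt D\,n^2h)=\Theta(r^2\Gamma)$. By the Berry–Esseen theorem, its absolute value is below $\Gamma$ with probability $O(r^{-2})$. So a copy fails to be separated with probability $O(1/r)$. By Markov's inequality, whp at least half of the copies are separated.

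Consider an independent set in copy $j$ that is not of the form stated in (b). If it has size $\alpha$, then its weight is at most $\alpha U+M_j+q\Delta$, and this bound drops by $\Gamma$ if the copy is separated. If it is smaller, then its weight is at most
$$(\alpha-1)U+n\Delta\le\alpha U+M_j-\Gamma,$$
because $|M_j|\le n\Delta$ and $2n\Delta+\Gamma=o(U)$. A selection made only of such sets has weight at most $A+Qq\Delta-Q\Gamma/2<A-Q\Gamma/3$. ∎

We call a sequence of networks *explicit* if its $\nu$-th member can be computed in time polynomial in $\nu$.

**Theorem 3.** *Assume that one-way functions secure against polynomial-size circuits exist. Consider Min-C-Cons-Del for Plurality with two candidates, and fix a rational $\delta\in(0,1]$ and $\varepsilon>0$. For each of the following statements there is an explicit sequence of symmetric networks with $b\le N^\delta$ on which it holds.*

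*(i) Let $\beta=N^{-\gamma}$ for a fixed rational $\gamma\in(0,1/2)$. Every polynomial-size circuit family achieves ratio $N^{\min\{\gamma,\delta/2\}-\varepsilon}$ with probability $o(1)$.*

*(ii) Under impartial culture, every polynomial-size circuit family achieves additive error $N^{1/2-\varepsilon}$ with probability $o(1)$.*

The exponent in (i) is optimal by Theorem 1(i). The exponent in (ii) is optimal by Lemma 1.

*Proof.* We first choose $\rho$ and $Q$ so that, except with probability $o(1)$, every output that achieves the stated guarantee yields a selection of weight at least $A-Q\Gamma/3$.

For (i), put $\rho=\min\{\gamma,\delta/2\}$ and take $Q$ from Lemma 5 with
$$\theta=\alpha U+\mathbb E[M_1]-\Gamma/4.$$
Each weight has variance at most $n^4h^2$. Hence $0\le\mathbb E[M_1]\le n^3h$ and $\operatorname{Var}(M_1)\le2rDn^4h^2\le n^5h^2$. Since $1\le\alpha\le n-1$, we get $\theta\in[U/2,nU]$. The rational number $\theta$ can be computed by convolving distributions with supports of polynomial size, so the network is explicit.

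As $Q\ge n^5$, the standard deviation of $A/Q$ is at most $h=o(\Gamma)$. So whp $A=Q(\theta+\Gamma/4)\pm o(Q\Gamma)$. Lemmas 7(a) and 5(a) then give $\mathrm{OPT}\le Qn^5$. By (3), a solution achieving the ratio has size at most $Qh$. Lemma 5(b) turns it into a selection of weight at least $Q(\theta-3h)\ge A-Q\Gamma/3$.

For (ii), put $\rho=\delta/4$ and $Q=N^{1/2-\rho}/n$. Then $Qh=\sqrt N/n^6\ge N^{1/2-\varepsilon}$ and $Qz=o(N)$. Let $w^*$ be the largest weight of a selection, and let $F=-\sigma(P)$. For regular votes, (2) gives
$$Qh\le w^*\le Qn^5h=\sqrt N/n.$$
Whp the copies have total margin $o(\sqrt N)$, and $\sigma(V)/\sqrt N$ is asymptotically normal. So, except with probability $o(1)$, a nontrivial election has $F\ge w^*$.

Take the set from Lemma 4(a) for a heaviest selection, and also delete $F-w^*+Qh$ isolated $g$-voters. This is possible because $P$ contains at least $F$ of them. We obtain $\mathrm{OPT}\le F-w^*+2Qh$. By Lemma 4(b), a solution of size at most $\mathrm{OPT}+Qh$ yields a selection of weight at least $w^*-4Qh$. By Lemma 7(a) and (5), this is at least $A-Q\Gamma/3$.

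In either case, suppose that a circuit family succeeds with probability at least a constant $\eta>0$ for infinitely many $\nu$. Given a uniform challenge $y\in\{0,1\}^r$, proceed as follows.

1. Choose $j\in[Q]$ uniformly, and sample all votes and tie-breaking coins.
2. For each $i$ with $y^j_i\ne y_i$, exchange the votes in the blocks of $Z_{i,0}$ with those in the blocks of $Z_{i,1}$ in copy $j$, block by block. Also flip the corresponding coin.
3. Run the circuit, compute the selection of Lemma 4(b), and try to read a witness from copy $j$.

After step 2 we have $y^j=y$. For fixed $j$, the set of exchanged positions is uniform and independent of the sample from step 1. Every fixed pattern of exchanges preserves the distribution of that sample. So the final votes and coins have the correct distribution and are independent of $j$.

By Lemma 7(b), we find a witness for $y$ with probability at least $(\eta-o(1))/Q$. This is not negligible. Fixing the random choices gives a polynomial-size circuit family, which is a contradiction. ∎

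## 8 Conclusion

Under standard assumptions, the hardness of combinatorial voter control does not depend on adversarial votes. For constructive deletion with two candidates, the exponent of the best ratio on worst-case networks is that of $\min\{1/\beta,\sqrt b\}$.

Several questions remain. First, our lower bounds need bundles of size $N^{\Omega(1)}$. We do not know the best ratio for constant $b$, or whether the factor $\log^2N$ in Theorem 1 can be reduced.

Second, for a fixed network under impartial culture, we exclude only an additive error. It is open whether a large multiplicative gap can hold there for almost all nontrivial elections.

Third, we have no matching algorithm for destructive deletion. Our algorithm uses that deleting every voter makes $p$ a winner, and this does not help an agent who wants $p$ to lose.

Finally, it would be valuable to know whether any natural model of random social networks is hard to control when the votes are random too.

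## Appendix: Missing Proofs

### A.1 Proof of Lemma 2

Suppose first that $\beta N\le\sqrt{N\ln N}$. The interval in question has length at most $2\sqrt{N/\ln N}$. Each voter supports $p$ with a probability in $[1/4,1/2]$, so every value of $\sigma(V)$ has probability $O(N^{-1/2})$. The event therefore has probability $O(1/\sqrt{\ln N})$.

Otherwise $\lambda\le2\beta N$, so $\lambda/\ln N\le\beta N/2$ for large $N$. By (1),
$$\Pr[-\sigma(V)<\beta N/2]\le e^{-\beta^2N/8}\le N^{-1/8}.\qquad∎$$

### A.2 Proof of Lemma 3

Fix a copy and a vertex $u$. The weight $w(u)$ is a function of $n^4h^2$ independent votes, and changing one vote changes it by at most $2$. McDiarmid's inequality gives
$$\Pr[|w(u)-U|>\Delta]\le2e^{-\Delta^2/(2n^4h^2)}=2e^{-(\ln N)^2/2}.$$
Since $\beta\ge0$, inequality (1) bounds $\Pr[\sigma(B_u)>\Delta]$ by $e^{-(\ln N)^2/2}$. Each block has positive margin with probability at most $1/2$, so all blocks of $u$ do with probability at most $2^{-n^4}$. There are at most $N=n^K$ pairs of a copy and a vertex, and a union bound completes the proof. ∎
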